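# The Loading Problem for Recursive Neural Networks Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the relation between the size of a recursive neural network and the local minima of its error function. Gori and Sperduti associate with a training set of labelled acyclic graphs an index, the reduction pointer. Their main theorem states that, when their reduction succeeds, this many hidden units exclude all sub-optimal local minima.

We show that the theorem is false with the usual notion of local minimum: four sequences of length three produce a sub-optimal local minimum however wide the network is. We then give a short proof that, for linearly independent label codes, the same bound excludes sub-optimal *strict* local minima, also in the sense of sets. The proof uses only continuity, linear algebra and elementary calculus.

*Key words:* Recursive Neural Networks, Loading Problem, Strict Local Minima.

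## 1 Introduction

A bound on the number of hidden units that removes sub-optimal local minima is particularly attractive when it can be read off the training set. For recursive networks, Gori and Sperduti (2005, Theorem 5.1) propose such a bound. Their algorithm manipulates linear equations in the back-propagated errors $\delta_v$ and returns an integer, the *reduction pointer*. Their theorem is the following assertion.

> **Claim GS.** Suppose that the labels are categorical, that zero error is attainable, that the algorithm derives $\delta_s=0$ for every supersource $s$, and that the number $n$ of hidden units is at least the reduction pointer. Then every local minimum has zero error.

In this paper we look for a simple proof of this assertion. Taken literally it has no proof, because it is false. We therefore prove a corrected statement, which keeps the bound on $n$ and weakens the conclusion.

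### 1.1 Outline of the results

i) Claim GS fails for an exclusive-or followed by an end marker, with one-hot labels, tanh units and the quadratic threshold error (Theorem 4.1).

ii) With the same bound on $n$, there is no sub-optimal strict local minimum, either of points or of sets. An ordinary local minimum has zero error whenever the reduced state matrices have full column rank there (Theorem 5.1). This is the main result. We assume explicitly that the label codes are linearly independent, as the first step of the original algorithm does tacitly.

iii) The idea of the proof is to read an equation $\sum_v w_v\delta_v=0$ as permission to perturb the net inputs along the pattern $w$. Each rule of the algorithm then becomes a substitution that absorbs a perturbation without raising the error.

iv) Two complements, not needed for the main result, concern descent paths. With a larger bound, almost every point is joined to zero error by a non-increasing path (Theorem 5.2). At the original bound this can fail.

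Section 2 reviews related work and Section 3 fixes the notation. Section 4 contains the counterexample, Section 5 the positive results, and Section 6 the conclusions.

## 2 Earlier studies on local minima

Sontag and Sussmann (1989) used threshold errors to exclude local minima for a single layer trained on separable patterns, and Gori and Tesi (1992) treated separable patterns in networks with hidden units. Poston et al. (1991) and Yu and Chen (1995) considered networks with about one hidden unit per pattern. Frasconi et al. (1997) introduced a topological index for recursive networks, which the reduction pointer refines. We know of no other proof of Claim GS, and of no earlier correction.

For feedforward networks, the limits of such results are now well understood. Ding et al. (2019) disproved the theorem of Yu and Chen. Petzka and Sminchisescu (2018), building on Fukumizu and Amari (2000), also constructed sub-optimal minima in arbitrarily wide networks. Our counterexample borrows the mechanism of these works, namely redundant units whose curvatures all have the same sign. Here it is realized with one-hot labels and shared weights.

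Li et al. (2018) showed that wide feedforward networks nevertheless have no sub-optimal set-wise strict minima, a notion due to Josz et al. (2018). We adopt their form of conclusion. Their argument exploits convexity in the output weights and needs as many units as examples, so it does not yield the bound considered here.

Some of our tools are also borrowed. Treating the network equations as constraints on independent variables is classical (LeCun, 1988). Moving along flat directions to obtain further optimality conditions appears, for instance, in Laurent and von Brecht (2018). Descent paths from generic points go back to Poston et al. (1991), and the use of one spare unit to move the others in turn follows Nguyen (2021).

## 3 Recursive networks and the reduction pointer

The training set is a finite family of directed ordered acyclic graphs of out-degree at most $o$. Each graph has a supersource, a node from which all its nodes can be reached. Let $V$ be the disjoint union of the node sets and $S\subseteq V$ the set of supersources. Each $s\in S$ has a sign $\eta_s=\pm1$ and a corresponding target $d^{\pm}$.

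A node $v$ carries a label $a(v)$ with code $u_{a(v)}\in\mathbb R^m$. The weights are $\omega=(A_1,\dots,A_o,B,c,c_0)$, and we write $b_a=B\binom{u_a}{1}$. The network computes

$$
net_v=b_{a(v)}+\sum_{k=1}^oA_kx_{ch_k[v]},\qquad x_v=\sigma(net_v)\in\mathbb R^n,\qquad y_s=\sigma(c_0+c^Tx_s),\tag{1}
$$

where $ch_k[v]$ is the $k$-th child of $v$ and a missing child has state $0$. The function $\sigma$ is differentiable, with $\sigma'>0$. The error is

$$
E(\omega)=\sum_{\eta_s=1}\beta_+(y_s-d^+)+\sum_{\eta_s=-1}\beta_-(y_s-d^-).\tag{2}
$$

The functions $\beta_\pm$ are differentiable. The function $\beta_+$ vanishes on $[0,\infty)$ and has negative derivative elsewhere, while $\beta_-$ vanishes on $(-\infty,0]$ and has positive derivative elsewhere.

The labels are *independent* if the matrix $\tilde U$ with columns $\binom{u_a}{1}$ has full column rank, as it does for one-hot codes. Gori and Sperduti need this property to pass from $\tilde U\tilde\Delta^T=0$ to their initial equations $\tilde\Delta=0$. For any matrix $X$ of full column rank we put $X^+=(X^TX)^{-1}X^T$.

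Two nodes are *equivalent* if they have the same label and, for each $k$, their $k$-th children are equivalent or both missing. Equivalent nodes have the same state. Let $R_k$ be the set of classes that contain a $k$-th child. (The proof of Theorem 5.1 is unchanged if equivalence is taken to mean isomorphism of the descendant subgraphs.)

We identify an equation $\sum_vw_v\delta_v=0$ with the vector $w\in\mathbb R^V$, and a system of equations with its span. Let $e_v$ be the unit vectors and $\mathbf 1_T$ the indicator of $T\subseteq V$. Let $\mathbf 1_a$ indicate the nodes labelled $a$, and let $\mathbf 1_{k,\rho}$ indicate the nodes whose $k$-th child lies in the class $\rho$.

**Definition 3.1** *A* derivation *is a chain of subspaces $W_0\subseteq\dots\subseteq W_J$ of $\mathbb R^V$. The space $W_0$ is spanned by the vectors $\mathbf 1_a$, and $W_j$ is obtained from $W_{j-1}$ by one of the following steps.*

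- Topological step. *If $v\notin S$ and $e_u\in W_{j-1}$ for all parents $u$ of $v$, adjoin $e_v$.*
- Target step. *If the nodes of $T\subseteq S$ have the same sign and $\mathbf 1_T\in W_{j-1}$, adjoin $e_s$ for all $s\in T$.*
- Pointer step. *For an index $k$ not used before, adjoin $\mathbf 1_{k,\rho}$ for all $\rho\in R_k$. The classes with $\mathbf 1_{k,\rho}\notin W_{j-1}$ are called* active.

*The derivation is* complete *if $e_s\in W_J$ for all $s\in S$. Its* width *is the largest number of active classes in a pointer step.*

For each ordering of the pointers, the algorithm of Gori and Sperduti produces a derivation. Its simplification routine preserves the span, and its function $\lambda$ is a target step. Its function $\tau$ is a succession of topological steps, taken from the top down: each parent of a node that it adds either is also added or already has a null delta. The rows of its reduced matrices $M_i$ correspond to the active classes. The reduction pointer is the least width obtained over all orderings.

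If some ordering gives a complete derivation, an ordering of least width can be completed as well. It suffices to append the topological and target steps of the former, whose premises remain valid in a larger space. Hence the hypotheses of Claim GS imply

**(H)** *there is a complete derivation of width at most $n$.*

## 4 A loading problem with sub-optimal local minima

In both examples of this paper the labels are one-hot, $\sigma=\tanh$, $d^\pm=\pm d$ with $0<d<1$, and $\beta_\pm(\alpha)=\alpha^2/2$ wherever $\beta_\pm$ is nonzero.

Let $o=1$ and $A=A_1$, and take three labels $f,g,h$. We write a sequence from its leaf to its supersource. The training set is

$$
ghf,\ hgf\quad\text{(positive)},\qquad\qquad ggf,\ hhf\quad\text{(negative)}.
$$

**Theorem 4.1** *For every $n\ge6$, this problem satisfies the hypotheses of Claim GS and has a local minimum with $E=2d^2>0$ at which no output weight is zero.*

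**Proof:** *The reduction succeeds.* There are six classes of children, namely $g,h,gg,gh,hg,hh$, so the reduction pointer is at most $6$. Each of the last four classes has a single parent, which is a supersource. The pointer step therefore gives $\delta_s=0$ for all four supersources.

*Zero error is attainable.* Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Take $A=I$, $b_g=\mathbf 1$, $b_h=-\mathbf 1$ and $b_f=(1,-1,0,\dots,0)^T$. The middle node has state $\xi\mathbf 1$, where $|\xi|=\sigma(1-\sigma(1))$ on the positive examples and $|\xi|=\sigma(1+\sigma(1))$ on the negative ones. The first two coordinates of $x_s$ differ by

$$
\sigma(\xi+1)-\sigma(\xi-1)=\frac{2\sinh2}{\cosh2\xi+\cosh2},
$$

which strictly decreases with $|\xi|$. This difference separates the two classes, so suitable $c,c_0$ give $E=0$.

*There is a sub-optimal minimum.* Let $\omega^*$ be given by

$$
A=I,\qquad b_g=b_h=0,\qquad b_f=-\mathbf 1,\qquad c=\mathbf 1,\qquad c_0=n\sigma(1).
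$$

All four outputs vanish at $\omega^*$. Near $\omega^*$ they lie in $(-d,d)$, and so

$$
E=2d^2+\tfrac12\sum_{u,v\in\{g,h\}}y_{uv}^2+d\,(y_{gg}+y_{hh}-y_{gh}-y_{hg}),\tag{3}
$$

where $y_{uv}$ is the output on $uvf$. We have $y_{uv}=Y_\omega(b_u,b_v)$, with

$$
Y_\omega(p,q)=\sigma\Big(c_0+c^T\sigma\big(b_f+A\,\sigma(q+A\,\sigma(p))\big)\Big).
$$

Put $\kappa=\sigma''(-1)>0$. Since $\sigma(t)=t+O(t^3)$,

$$
Y_{\omega^*}(p,q)=\sigma'(-1)\,\mathbf 1^T(p+q)+\tfrac\kappa2\|p+q\|^2+O\big(\|(p,q)\|^3\big).
$$

Thus the matrix $H_\omega(p,q)=[\partial^2Y_\omega/\partial p_i\partial q_j]$ equals $\kappa I$ at $(\omega^*,0,0)$. By continuity, its quadratic form is positive definite for all $(\omega,p,q)$ near that point. With $r=b_g-b_h$ and $\omega$ near $\omega^*$, it follows that

$$
y_{gg}+y_{hh}-y_{gh}-y_{hg}=\int_0^1\!\!\int_0^1r^TH_\omega(b_h+tr,\;b_h+t'r)\,r\;dt\,dt'\ \ge0 .
$$

By (3), $E(\omega)\ge2d^2=E(\omega^*)$ on a neighbourhood of $\omega^*$. □

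The original argument breaks at Lemma 5.2 of Gori and Sperduti (2005) and its application. It relies on the state matrices having full rank for almost all weights. However, a critical point may lie in the exceptional set, and the full-rank points near it need not be critical. At $\omega^*$, all six child states are zero.

Random initialization does not remove the difficulty. A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil and Kurdyka, 2006), and $E$ is analytic near $\omega^*$. Hence there is an open set of initial weights from which the flow has $E\ge2d^2$ at all times.

## 5 Graphs with independent categorical labels

Throughout this section the labels are independent, and a derivation $W_0\subseteq\dots\subseteq W_J$ is fixed. We let the net inputs vary freely and record by how much they violate (1).

**Definition 5.1** *A* configuration *is a pair $\gamma=(\omega,z)$, with $z_v\in\mathbb R^n$ for each $v\in V$. Its states are $x_v=\sigma(z_v)$, and its error $F(\gamma)$ is given by (2) with $y_s=\sigma(c_0+c^Tx_s)$. Its* defect *is the $n\times|V|$ matrix $\varepsilon$ with columns*

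$$
\varepsilon_v=z_v-b_{a(v)}-\sum_kA_kx_{ch_k[v]}.
$$

*It is a $W$-configuration if all rows of $\varepsilon$ belong to $W$.*

The configuration $\gamma(\omega)=(\omega,net(\omega))$ has zero defect and error $E(\omega)$.

In a general configuration, equivalent nodes may have different states. The first lemma shows that this does no harm. Suppose that step $j$ is a pointer step. Call a node $v$ *marked* if $e_v$ was adjoined by an earlier topological or target step. In each class $\rho$ fix a representative, unmarked if possible, and let $x_\rho$ denote its state.

**Lemma 5.1** *Let step $j$ use the pointer $k$, and consider a $W_j$-configuration. Replacing $A_k$ by $A_k+D$, with $z$ fixed, subtracts from the defect the matrix*

$$
\sum_{\rho\ \mathrm{active}}(Dx_\rho)\,\mathbf 1_{k,\rho}^T
$$

*plus a matrix with rows in $W_{j-1}$.*

**Proof:** Two facts follow from Definition 3.1.

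(a) Every vector of $W_j$ takes equal values on equivalent unmarked nodes, since every generator does.

(b) If $u$ is a parent of a marked node, then $e_u\in W_{j-1}$. For a topological step this is the premise, and the nodes marked by a target step have no parents.

We claim that equivalent unmarked nodes $v\ne v'$ have the same state, and argue by induction on their height. By (a), neither $e_v$ nor $e_{v'}$ lies in $W_j$. By (b), all their children are unmarked, so corresponding children have equal states. Also $\varepsilon_v=\varepsilon_{v'}$ by (a). Hence $z_v=z_{v'}$.

The matrix subtracted from the defect is $\sum_u(Dx_{ch_k[u]})e_u^T$. If $ch_k[u]\in\rho$ is unmarked, its state is $x_\rho$. If it is marked, then $e_u\in W_{j-1}$. Up to rows in $W_{j-1}$, the matrix is therefore $\sum_{\rho\in R_k}(Dx_\rho)\mathbf 1_{k,\rho}^T$, and the inactive terms also have rows in $W_{j-1}$. □

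Call a pointer step *regular at $\omega^*$* if the states of its active classes in $\gamma(\omega^*)$ are linearly independent. These states are the columns of the reduced state matrix of Gori and Sperduti. Steps of the other two kinds are always called regular.

**Lemma 5.2** *Suppose that the first $j$ steps are regular at $\omega^*$, and let $\gamma_\nu\to\gamma(\omega^*)$ be a sequence of $W_j$-configurations. Then, for large $\nu$, there are weights $\omega_\nu\to\omega^*$ with $E(\omega_\nu)\le F(\gamma_\nu)$. Moreover, $\omega_\nu$ and $\gamma_\nu$ have the same $A_k$ for every pointer $k$ not used in these $j$ steps.*

**Proof:** We use induction on $j$ and omit the index $\nu$. For $j=0$ the defect is $\sum_aq_a\mathbf 1_a^T$, with $q_a\to0$. Adding $[q_a]_a\,\tilde U^+$ to $B$ removes it without changing $F$.

For $j>0$, let $w_i$ be the vectors adjoined at step $j$, keeping only the active ones in a pointer step. A fixed linear splitting of $W_j$ gives

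$$
\varepsilon=\varepsilon'+\sum_iq_iw_i^T,
$$

where $\varepsilon'$ has rows in $W_{j-1}$ and $q_i\to0$ in $\mathbb R^n$. It suffices to reach a $W_{j-1}$-configuration by a change that tends to zero, does not raise $F$, and alters no weight except the matrix $A_k$ of a pointer step.

*Topological step.* The extra term is $qe_v^T$. Replace $z_v$ by $z_v-q$. This removes the term and otherwise affects only the columns of the parents $u$ of $v$, for which $e_u\in W_{j-1}$. Since $v\notin S$, the error is unchanged.

*Target step.* The extra term is $\sum_{s\in T}q_se_s^T$. Let $\eta$ be the common sign on $T$, and put

$$
q=\eta\,\Big(\max_{s\in T}\|q_s\|_\infty\Big)\operatorname{sign}(c),
$$

with the sign taken componentwise. Replace $z_s$ by $z_s-q_s+q$ for each $s\in T$. Supersources have no parents, so the defect becomes $\varepsilon'+q\mathbf 1_T^T$, which has rows in $W_{j-1}$. For each unit $i$ we have $\eta c_i(q-q_s)_i\ge0$. Since $\sigma$ is increasing, $\eta y_s$ does not decrease, and so $F$ does not increase.

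*Pointer step.* The extra term is $\sum_\rho q_\rho\mathbf 1_{k,\rho}^T$, summed over the active classes. By regularity, the matrix $X=[x_\rho]_\rho$ of their states converges to a matrix of full column rank. Hence $D=[q_\rho]_\rho X^+$ is eventually defined, tends to zero, and satisfies $Dx_\rho=q_\rho$. Replace $A_k$ by $A_k+D$ and apply Lemma 5.1. The error is unchanged. □

**Definition 5.2** (Josz et al., 2018; Li et al., 2018) *A nonempty compact set $K$ of weights is a* set-wise strict local minimum *if it has a neighbourhood $N$ such that $E(\omega)<E(\omega')$ for all $\omega\in K$ and $\omega'\in N\setminus K$.*

An ordinary strict local minimum is the case in which $K$ is a single point.

**Theorem 5.1** *Assume that the labels are independent, and fix a derivation as in (H).*

*i) A local minimum of $E$ at which all steps are regular has zero error.*

*ii) Every set-wise strict local minimum contains a point of zero error. In particular, $E$ has no strict local minimum with $E>0$.*

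**Proof:** i) Let $\omega^*$ be such a minimum. By Lemma 5.2, $\gamma(\omega^*)$ is a local minimum of $F$ among $W_J$-configurations. Supersources have no parents, and $e_s\in W_J$ for all $s\in S$. Thus $c$ and the vectors $z_s$, $s\in S$, are free variables.

Let $r_s$ be the derivative of the error term of $s$ with respect to $c_0+c^Tx_s$. If $E(\omega^*)>0$, then $r_t\ne0$ for some $t\in S$. The conditions

$$
\partial F/\partial z_{t,i}=r_t\,c_i\,\sigma'(z_{t,i})=0
$$

force $c=0$. But when $c=0$, neither $F$ nor the numbers $r_s$ depend on $z$. All nearby values of $z_t$ therefore give local minima too, and

$$
\partial F/\partial c=\sum_sr_s\,\sigma(z_s)=0
$$

for all of them. This is impossible, because $r_t\ne0$ and $\sigma$ is injective.

ii) Let $K$ be the set, and let $k_1,\dots,k_\ell$ be the pointers in their order of use. Choose $\omega^*\in K$ by first minimizing $E$, then maximizing the Frobenius norm $\|A_{k_\ell}\|$ among the minimizers, then maximizing $\|A_{k_{\ell-1}}\|$, and so on down to $\|A_{k_1}\|$. This is possible by compactness, and $\omega^*$ is a local minimum of $E$. By i), it suffices to show that every step is regular at $\omega^*$.

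Suppose not. Let $j$ be the first irregular step, and let $k$ be its pointer. Its active states are dependent and at most $n$ in number, so they do not span $\mathbb R^n$. Choose a matrix $D\ne0$ that annihilates them, with its sign chosen so that $\langle A_k^*,D\rangle\ge0$.

In $\gamma(\omega^*)$, replace $A_k^*$ by $A_k^*+D/\nu$. By Lemma 5.1, this gives $W_{j-1}$-configurations of error $E(\omega^*)$. Lemma 5.2 turns them into weights $\omega_\nu\to\omega^*$ with $E(\omega_\nu)\le E(\omega^*)$. For large $\nu$, these weights must lie in $K$ and minimize $E$ there. They agree with $\omega^*$ on all pointers used after $k$, whereas their $k$-th matrix has norm $\|A_k^*+D/\nu\|>\|A_k^*\|$. This contradicts the choice of $\omega^*$. □

Notice that the proof uses neither the back-propagation equations, nor analyticity, nor any statement about generic rank. It also dispenses with the assumptions that the output weights are nonzero and that zero error is attainable.

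### 5.1 Descent with a spare hidden unit

Theorem 5.1 excludes bounded traps, but it does not provide a way down to zero error. A larger network does.

**Theorem 5.2** *Let $\sigma=\tanh$ and $|d^\pm|<1$. Assume that the labels are independent, that a complete derivation exists, and that $n>\max_k|R_k|$. Then from almost every $\omega$ there is a continuous path along which $E$ is non-increasing and reaches $0$.*

**Proof:** Let $\phi_v$ list the values at $v$ of all the indicators $\mathbf 1_a$ and $\mathbf 1_{k,\rho}$. These are nonzero $0/1$ vectors, and two of them coincide exactly when the nodes are equivalent.

*Separability.* There is a vector $w$ with $\eta_sw^T\phi_s>0$ for all $s\in S$. Otherwise $0$ lies in the convex hull of the vectors $\eta_s\phi_s$. This gives a nonzero $r\in\mathbb R^V$, supported on $S$, with $\eta_sr_s\ge0$, which is orthogonal to all $\mathbf 1_a$ and $\mathbf 1_{k,\rho}$. Each step of a derivation preserves orthogonality to $r$; for a target step, the reason is that $r$ has one sign on $T$. Completeness then gives $r=0$, a contradiction.

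*Change of variables.* Let $\Theta(\omega)$ be the matrix with columns $b_a$ and $A_kx_\rho$ ($\rho\in R_k$), so that $net_v=\Theta(\omega)\phi_v$. For an arbitrary matrix $\Theta=[\Theta_0,\Theta_1,\dots,\Theta_o]$ of this shape, put $X_k(\Theta)=[\sigma(\Theta\phi_\rho)]_{\rho\in R_k}$. By induction on height, $\Theta=\Theta(\omega)$ if and only if

$$
B\tilde U=\Theta_0,\qquad A_kX_k(\Theta)=\Theta_k\quad(k=1,\dots,o).
$$

These equations are solvable when every $X_k$ has full column rank. A path $\Theta(t)$ that starts at $\Theta(\omega)$ and keeps this property lifts to a path of weights starting at $\omega$: take

$$
A_k(t)=A_k+\big(\Theta_k(t)-A_kX_k(t)\big)X_k(t)^+,
$$

and likewise for $B$.

*Generic rank.* The functions $\theta\mapsto\sigma(\theta^T\phi_\rho)$ are linearly independent. Indeed, along a vector whose entries are distinct powers of $2$, they become $\tanh(\lambda_\rho t)$ with distinct $\lambda_\rho>0$, and their derivatives decay at different exponential rates. Independent functions admit evaluation points with nonzero determinant. Hence the product $P(\Theta)$ of all maximal minors of all the $X_k$ is a nonzero analytic function. So is $P(\Theta(\omega))$, by the solvability just noted. Almost every $\omega$ therefore has $P\ne0$ and all $c_i\ne0$.

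*The path.* Start from such an $\omega$ and treat the rows $\theta_i$ of $\Theta$ in turn. The rows $\theta$ that satisfy

$$
\eta_sc_i\,\theta^T\phi_s>\max\{0,\ \eta_sc_i\,\theta_i^T\phi_s\}\qquad\text{for all }s\in S
$$

form an open set, which contains the large multiples of $c_iw$. Move $\theta_i$ along a segment to a point of this set at which $P\ne0$ again. During the move, the other $n-1$ rows keep every $X_k$ of full column rank, so the segment lifts. Every $\eta_sy_s$ increases along it.

After all rows have moved, $\eta_sc^Tx_s>0$ for every $s$. Scaling $c$ up now drives each $\eta_sy_s$ monotonically towards $1$, and $E$ vanishes at a finite scale. □

### 5.2 An example with an unbounded valley

The strict inequality in Theorem 5.2 cannot be relaxed. Let $o=2$ and $n=1$, with the conventions of Section 4. Writing a dash for a missing child, consider the trees

$$
g,\quad f(g,-),\quad f'(-,h)\quad\text{(positive)},\qquad\qquad h,\quad f,\quad f'\quad\text{(negative)}.
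$$

Here $|R_1|=|R_2|=1$. The pointer steps give the supersources of the two-node trees, topological steps give their leaves, and the label equations give the remaining nodes. So the reduction succeeds with width $1$.

For $t\ne0$, take

$$
b_g=t,\quad b_h=-t,\quad b_f=b_{f'}=-1,\quad A_1=-A_2=2/\sigma(t),\quad c_0=0,
$$

and fix $c>0$ with $\sigma(c\,\sigma(1))\ge d$. The four trees containing $f$ or $f'$ then have zero error. Thus $E=0$ at $t=1$, while $E\to d^2$ as $t\to0^-$.

A positive and a negative example together cost at least $d^2$ whenever the output on the former does not exceed the output on the latter. Consider the open set of weights

$$
O=\{x_g<0<x_h,\ c>0\}.
$$

On its closure, the pair $g,h$ costs at least $d^2$. On its boundary, one of $x_g,x_h,c$ vanishes. Then one of the pairs $f(g,-),f$ and $f'(-,h),f'$ has equal outputs, so $E\ge2d^2$.

For small $t<0$ the weights above lie in the open set $O\cap\{E<2d^2\}$. Every path from this set to zero error must leave $O$, and hence must climb to $2d^2$. The hypotheses of Claim GS therefore do not guarantee descent paths, even from almost every point.

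## 6 Conclusions

The reduction pointer does not guarantee an error function free of sub-optimal local minima, and adding hidden units does not restore the guarantee. For independent labels, it does guarantee that such minima occur only where a reduced state matrix loses rank, and that every bounded trap contains a solution. Both facts follow by running the three rules of the reduction backwards as substitutions.

Descent to zero error from almost every point holds when $n>\max_k|R_k|$, and can fail when $n$ equals the reduction pointer. We do not know whether one unit more than the reduction pointer always suffices.
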